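# SECOND ORDER CONDITIONS ASYMPTOTICALLY HALVE THE ORDER OF EXACTNESS OF PERTURBED GRADIENT RELAXATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study upper bounds for the infimum of a polynomial of degree $2m$ on $\mathbb{R}^n$, $n\ge 2$. Jibetean and Laurent obtain such bounds from the critical points of a perturbed polynomial, using a semidefinite relaxation which is exact at order $2nm$. We modify the perturbation slightly and require the Hessian to be positive semidefinite. For every polynomial and all but finitely many values of the perturbation parameter, the resulting relaxation is exact at order $nm+O(m\sqrt{n\log n})$. If $m\ge2$ and the polynomial is bounded below, a perturbation of lower degree gives the order $n(m-1)+O(m\sqrt{n\log n})$. For each prescribed value of the parameter we construct examples which need order at least $nm$, respectively $n(m-1)$, and twice that order without the Hessian condition. These examples assume $n\ge3$ and, for the first perturbation, $m\ge4$.

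## 1. INTRODUCTION

Let $p$ be a real polynomial of degree $2m\ge2$ in $n\ge2$ variables. Our subject is the approximation of

$$p^*:=\inf_{x\in\mathbb{R}^n}p(x) \tag{1}$$

by semidefinite programs. The infimum may be $-\infty$, and it need not be attained when it is finite. Both difficulties disappear after a small perturbation of $p$, and the perturbed problem can be solved by a finitely convergent hierarchy of relaxations. We ask at which order this convergence is guaranteed.

We write $\mathbb{R}[x]_k$ for the space of polynomials of degree at most $k$, and $\tilde f$ for the homogeneous component of highest degree of a polynomial $f$.

**1.1. Some known results.** The moment and sums of squares relaxations for (1) are due to Lasserre [19] and Parrilo [23]. Nie, Demmel and Sturmfels [22] strengthen them by the equations $\nabla p=0$, which is legitimate when $p$ has a minimum. Problems without a minimum can be approached through gradient tentacles [25] or through perturbations of growing degree (see [18] for quantitative results).

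Hanzon and Jibetean [9] use a perturbation of fixed degree,

$$p_\lambda:=p+\lambda\tau\qquad(\lambda>0), \tag{2}$$

with $\tau=\sum_i x_i^{2m+2}$. As other choices of $\tau$ will occur, we write $\deg\tau=2d+2$. Let $\mu^*_\lambda$ be the infimum of $p$ over the real critical points of $p_\lambda$. This is an upper bound for $p^*$ which tends to $p^*$ as $\lambda\downarrow0$. Jibetean and Laurent [16] compute it from the following programs, where $k\ge d+1$ and $L$ is a linear functional on $\mathbb{R}[x]_{2k}$:

$$\begin{aligned}\mu^*_{k,\lambda}:=\inf\ L(p)\quad\text{s.t.}\quad&L(1)=1,\qquad L(q^2)\ge0\quad(q\in\mathbb{R}[x]_k),\\ &L(\phi\,\partial_ip_\lambda)=0\quad(\phi\in\mathbb{R}[x]_{2k-2d-1},\ i=1,\dots,n).\end{aligned} \tag{3}$$

With $y_\alpha:=L(x^\alpha)$, the inequalities say that the moment matrix $M_k(y)=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le k}$ is positive semidefinite. In [16, Section 2.4] the equations are eliminated, which gives an equivalent program with a combinatorial moment matrix. The guarantee of [16, Section 3.1], based on [20], is that

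$$\mu^*_{k,\lambda}=\mu^*_\lambda\quad\text{for }k=2nm.$$

At lower orders, the computed value is certified as an upper bound for $p^*$ if the solution passes a rank test.

Hua and Qu [14] extend this degree bound to square systems without solutions at infinity; see also [2]. For a polynomial of degree $2d+2$ whose gradient has no zeros at infinity, they obtain the order $2nd$. This is $2n(m-1)$ for the unperturbed gradient relaxation of a generic $p$, and we know of no better general bound for gradient relaxations that depends only on $n$ and $m$. The recent bounds of Huang [15] apply to more general problems but depend on their conditioning. On the Boolean hypercube, about half of the interpolation degree is known to suffice for objectives of fixed degree [7, 24]; see [5] for certificates with denominators on finite sets. Finally, Nie [21] adds the condition $\nabla^2p\succeq0$ to the gradient relaxation in order to compute local minima, and proves finite convergence under genericity assumptions.

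**1.2. Our approach.** We show that the Hessian condition used in [21] lowers the worst-case order from $2nd$ to $(1+o(1))nd$ as $n\to\infty$. Unless stated otherwise, we take in (2)

$$\tau:=\sum_{i=1}^n\Big(\frac{x_i^{2d+2}}{2d+2}+\frac{x_i^2}{2}\Big), \tag{4}$$

in one of the following two cases:

(I) $d=m$, and $p$ is arbitrary.

(II) $d=m-1\ge1$, and $\tilde p\ge0$ on $\mathbb{R}^n$. The last condition holds whenever $p^*>-\infty$.

The quadratic terms in (4) serve to make the critical points nondegenerate. A perturbation of the same shape appears in [3].

Let $\nu^*_{k,\lambda}$ be the optimal value of (3) with the additional constraint

$$L(u^T\nabla^2p_\lambda\,u)\ge0\qquad\text{for all }u\in(\mathbb{R}[x]_{k-d})^n. \tag{5}$$

This is one further linear matrix inequality in the same variables. Set

$$Z_\lambda:=\{v\in\mathbb{R}^n\mid\nabla p_\lambda(v)=0,\ \nabla^2p_\lambda(v)\succeq0\},\qquad\nu^*_\lambda:=\inf_{v\in Z_\lambda}p(v).$$

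In both cases the highest degree component of $p_\lambda$ is positive definite. Hence $p_\lambda$ has a global minimizer, which lies in $Z_\lambda$. As $\tau\ge0$, it follows that

$$p^*\le\mu^*_\lambda\le\nu^*_\lambda\le p(x)+\lambda\tau(x)\qquad\text{for all }x\in\mathbb{R}^n. \tag{6}$$

Thus $\nu^*_\lambda\to p^*$ as $\lambda\downarrow0$, with error $O(\lambda)$ if $p$ has a minimum. These are the guarantees given for $\mu^*_\lambda$ in [16].

For $j\in\mathbb{Z}$, let $b_j$ be the number of $\beta\in\{0,\dots,2d\}^n$ with $|\beta|:=\sum_i\beta_i\le j$. Define $\kappa(n,d)$ as the least integer $k$ for which

$$b_{2nd-1-k}+n\,b_{2nd+d-1-k}<b_{nd-1}. \tag{7}$$

Then (7) holds for all $k\ge\kappa(n,d)$. We will see in Lemma 7 that

$$(n+1)d<\kappa(n,d)\le\min\Big\{2nd,\ (n+1)d+\sqrt{\tfrac23\,d(d+1)\,n\ln(3n+3)}\Big\}. \tag{8}$$

THEOREM 1. *In Cases (I) and (II), the following statements hold for all but finitely many $\lambda>0$ and for every $k\ge\kappa(n,d)$.*

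(i) *The feasible solutions of (3), (5) are exactly the functionals given by probability measures on the finite set $Z_\lambda$. In particular, $\nu^*_{k,\lambda}=\nu^*_\lambda\ge p^*$.*

(ii) *Every feasible solution satisfies $\operatorname{rank}M_{nd+1}(y)=\operatorname{rank}M_{nd}(y)$.*

(iii) *There are $q_j\in\mathbb{R}[x]_k$, $u_j\in(\mathbb{R}[x]_{k-d})^n$ and $\phi_i\in\mathbb{R}[x]_{2k-2d-1}$ with*

$$p-\nu^*_\lambda=\sum_jq_j^2+\sum_ju_j^T\nabla^2p_\lambda\,u_j+\sum_{i=1}^n\phi_i\,\partial_ip_\lambda.$$

*If $p$ has integer coefficients, these statements hold for $\lambda=1/s$ whenever the positive integer $s$ has a prime factor not dividing $2d$.*

More precisely, the conclusions hold whenever $p_\lambda$ is *admissible* in the sense of Definition 4. This also covers the original perturbation $\sum_ix_i^{2m+2}$, provided that the gradient ideal of $p_\lambda$ is radical. The next table compares the guaranteed orders for quartics.

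| | $2nm$ [16] | Case (I) | $2n(m-1)$ [14] | Case (II) |
|---|---|---|---|---|
| $n=5$ | 20 | 16 | 10 | 9 |
| $n=10$ | 40 | 30 | 20 | 15 |
| $n=100$ | 400 | $\le249$ | 200 | $\le128$ |

*Orders of exactness for $m=2$*

Our second result shows that the term $nd$ cannot be lowered for admissible $p_\lambda$, and that the gain is due to the constraint (5).

THEOREM 2. *Let $n\ge3$ and $\lambda>0$, and let $d=m\ge4$ or $d=m-1\ge1$. There is a polynomial $p$ of degree $2m$, bounded below if $d=m-1$, for which $p_\lambda$ is admissible and*

$$\mu^*_{2nd-1,\lambda}<\mu^*_\lambda,\qquad\nu^*_{nd-1,\lambda}<\nu^*_\lambda.$$

*For this $p$, the first inequality persists under small changes of $\lambda$. When $d=m\ge4$, the same statements hold for the perturbation $\sum_ix_i^{2m+2}$.*

The proof of Theorem 1 compares the inertia of several quadratic forms. At the orders considered, a feasible functional is a linear combination of evaluations at complex critical points. Each real point or conjugate pair which occurs and is not a local minimizer creates a negative direction, either for the moment form or for the Hessian form. The truncation can hide these directions only if there are enough linear relations among the evaluations. We bound the number of relations by means of the Euler–Jacobi formula. Local minimizers do not contribute to this bound, because their Hessian determinant is positive.

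Two of the tools have well known precedents. Blekherman [4] and Blekherman, Gouveia and Pfeiffer [5] control the signs of the weights of a functional through the relations among point evaluations. The use of the Euler–Jacobi formula to produce isotropic subspaces comes from work on the Petrovskii–Oleinik inequalities; see Khovanskii [17].

**1.3. Contents of the paper.** In Section 2 we collect the algebraic and combinatorial tools and prove a representation theorem for polynomials that are nonnegative at the local minimizers of an admissible polynomial. Theorem 1 is derived in Section 3.1, and the examples of Section 3.2 prove Theorem 2.

## 2. PRELIMINARIES AND CERTIFICATES

**2.1. Polynomial systems.** We use the following classical facts. See [14, Section 3] for (i) and (ii), and [8, Chapter 5] for (iii).

THEOREM 3. *Let $g_1,\dots,g_n\in\mathbb{R}[x]$ have degree $e$, and assume that $\tilde g_1,\dots,\tilde g_n$ have no common zero in $\mathbb{C}^n\setminus\{0\}$.*

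(i) *The $g_i$ have $e^n$ common complex zeros, counted with multiplicity. The graded algebra $\mathbb{R}[x]/(\tilde g_1,\dots,\tilde g_n)$ has Hilbert series $(1+t+\dots+t^{e-1})^n$.*

(ii) *Every $f\in(g_1,\dots,g_n)$ can be written as $\sum_i\phi_ig_i$ with $\deg(\phi_ig_i)\le\deg f$.*

(iii) (Euler–Jacobi) *If the Jacobian determinant $D$ of the $g_i$ is nonzero at each common zero $v$, then $\sum_vf(v)/D(v)=0$ for every polynomial $f$ with $\deg f<n(e-1)$.*

Let $F\in\mathbb{R}[x]$ have degree $2d+2$, where $d\ge1$. Set

$$h_i:=\partial_iF,\qquad H:=\nabla^2F,\qquad J:=\det H.$$

Let $I$ be the ideal generated by the $h_i$, and let $V\subseteq\mathbb{C}^n$ be its variety. Write $R=\bigoplus_jR_j$ for the graded algebra $\mathbb{R}[x]/(\partial_1\tilde F,\dots,\partial_n\tilde F)$. Finally, put $N:=(2d+1)^n$ and $a_j:=b_j-b_{j-1}$.

DEFINITION 4. *The polynomial $F$ is admissible if:*

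(A1) *$\nabla\tilde F$ has no zero in $\mathbb{C}^n\setminus\{0\}$;*

(A2) *$J(v)\ne0$ for all $v\in V$;*

(A3) *for $0\le j<2nd$ and every subspace $U\subseteq R_j$,*

$$\frac{\dim(x_1U+\dots+x_nU)}{a_{j+1}}\ge\frac{\dim U}{a_j}.$$

Let $A:=\mathbb{R}[x]/I$, and let $A_j$ be the image of $\mathbb{R}[x]_j$ in $A$, with $A_j=0$ for $j<0$. Under (A1), Theorem 3 identifies the graded algebra $\bigoplus_jA_j/A_{j-1}$ with $R$. Hence

$$\dim R_j=a_j,\qquad\dim A_j=b_j,\qquad\dim A=N.$$

Condition (A2) then says that $I$ is radical. In that case $A$ is the real algebra of functions $f:V\to\mathbb{C}$ satisfying $f(\bar v)=\overline{f(v)}$.

**2.2. Counting monomials.** Let $\mathcal B:=\{0,\dots,2d\}^n$ and $\mathcal B_j:=\{\beta\in\mathcal B\mid|\beta|\le j\}$. The reflection $\beta_i\mapsto2d-\beta_i$ shows that

$$b_j+b_{2nd-1-j}=N\qquad(j\in\mathbb{Z}). \tag{9}$$

We need the normalized matching property of products of chains.

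THEOREM 5. ([10, 13]; see also [1]) *Let $0\le j<2nd$, and let $\mathcal U$ be a set of elements $\beta\in\mathcal B$ with $|\beta|=j$. Let $\mathcal U^+$ consist of the elements of $\mathcal B$ obtained by adding a unit vector to an element of $\mathcal U$. Then $|\mathcal U^+|/a_{j+1}\ge|\mathcal U|/a_j$.*

LEMMA 6. *For every field $K$, the algebra $K[x]/(x_1^{2d+1},\dots,x_n^{2d+1})$ satisfies the inequalities in (A3). In particular, if $\tilde F$ is a nonzero multiple of $\sum_ix_i^{2d+2}$, then $F$ is admissible if and only if $I$ is radical.*

*Proof.* Use the basis $x^\beta$ $(\beta\in\mathcal B)$ and fix a monomial ordering. The exponents of the leading monomials of the nonzero elements of $U$ form a set $\mathcal U$ of cardinality $\dim U$. If $f\in U$ has leading monomial $x^\beta$ and $x_ix^\beta$ is nonzero in the quotient, then $x_ix^\beta$ is the leading monomial of $x_if$. Hence $\dim\sum_ix_iU\ge|\mathcal U^+|$, and Theorem 5 applies. ∎

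LEMMA 7. *The bounds (8) hold for all $n\ge2$ and $d\ge1$.*

*Proof.* If $k\le(n+1)d$, then $2nd+d-1-k\ge nd-1$, and (7) fails.

The set $\mathcal B_{d-1}$ and its $n$ translates by $d$ times a unit vector are disjoint subsets of $\mathcal B_{2d-1}\subseteq\mathcal B_{nd-1}$. Hence $nb_{d-1}<b_{nd-1}$, which is (7) for $k=2nd$.

For the remaining bound, let $X$ be uniformly distributed on $\{-d,\dots,d\}$, let $\theta>0$, and put $c_r:=\theta^2/(4\pi^2r^2)$. The product formula for $\sinh$ gives

$$\mathbb{E}\exp(\theta X)=\frac{\sinh((2d+1)\theta/2)}{(2d+1)\sinh(\theta/2)}=\prod_{r\ge1}\frac{1+(2d+1)^2c_r}{1+c_r}\le\exp\Big(\frac{d(d+1)\theta^2}{6}\Big).$$

Indeed, the $r$-th factor is at most $1+4d(d+1)c_r$, and $\sum_rc_r=\theta^2/24$. For a positive integer $t$, the ratio $b_{nd-t}/N$ is the probability that a sum of $n$ independent copies of $X$ is at least $t$. Markov's inequality with $\theta=3t/(nd(d+1))$ yields

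$$b_{nd-t}\le N\exp\Big(-\frac{3t^2}{2nd(d+1)}\Big).$$

Let $t$ be the least integer strictly larger than the square root in (8), and let $k:=(n+1)d+t-1$. The left side of (7) is then at most $(n+1)b_{nd-t}<N/3$. On the other hand, $a_{nd}\le(2d+1)^{n-1}\le N/3$, so (9) gives $b_{nd-1}=(N-a_{nd})/2\ge N/3$. ∎

**2.3. Interpolation on critical points.** For the rest of Section 2, $F$ is admissible. Set

$$Z:=\{v\in V\cap\mathbb{R}^n\mid H(v)\succeq0\}.$$

By (A2), $H$ is positive definite on $Z$. Thus $Z$ is the set of local minimizers of $F$, and $J>0$ on $Z$.

By an *orbit* we mean a real point of $V$ or a pair of conjugate nonreal points of $V$. For a union of orbits $S$, let $A(S)$ be the ideal of functions in $A$ vanishing outside $S$. Let $\pi_S:A\to A(S)$ be multiplication by the indicator function of $S$, and put

$$w_S(j):=\dim\big(A(S)\cap A_j\big).$$

The *negative index* of a real quadratic form is the largest dimension of a subspace on which it is negative definite. Part (i) of the next lemma is a form of the Cayley–Bacharach theorem [6].

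LEMMA 8. *Let $S\subseteq V$ be a union of orbits.*

(i) *For every $r$, the space $\pi_S(A_r)$ has codimension $w_S(2nd-1-r)$ in $A(S)$.*

(ii) *The number of orbits in $S\setminus Z$ is at least $w_S(nd-1)$.*

(iii) *For $j\le nd-1$, we have $w_S(j)\le\dfrac{b_j}{b_{nd-1}}\,w_S(nd-1)$.*

*Proof.* Consider the real symmetric bilinear form

$$\langle f,g\rangle:=\sum_{v\in V}\frac{f(v)g(v)}{J(v)}$$

on $A$. It is an orthogonal sum over the orbits. A real point $v$ contributes one square with the sign of $J(v)$. A conjugate pair contributes the form $z\mapsto2\operatorname{Re}(z^2/J(v))$ on $\mathbb{C}$, which has one positive and one negative square. In particular, the form is nondegenerate on $A$ and on $A(S)$.

By Theorem 3(iii), the spaces $A_r$ and $A_{2nd-1-r}$ are orthogonal. Their dimensions add up to $N$ by (9), so $A_r^\perp=A_{2nd-1-r}$. The orthogonal complement of $\pi_S(A_r)$ in $A(S)$ is therefore $A(S)\cap A_{2nd-1-r}$. This proves (i).

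Again by Theorem 3(iii), the form vanishes identically on $A(S)\cap A_{nd-1}$. This space meets every positive definite subspace trivially, so its dimension is at most the negative index of the form on $A(S)$. Each orbit contributes at most one to this index, and the points of $Z$ contribute nothing. This proves (ii).

Let $U_j$ be the image of $A(S)\cap A_j$ in $R_j=A_j/A_{j-1}$. Then $\dim U_j=w_S(j)-w_S(j-1)$. As $A(S)$ is an ideal, $x_iU_j\subseteq U_{j+1}$ for all $i$. By (A3), the ratios $\dim U_j/a_j$ are nondecreasing for $0\le j\le2nd$. The same is then true of their weighted averages

$$\frac{w_S(j)}{b_j}=\frac{\dim U_0+\dots+\dim U_j}{a_0+\dots+a_j}.$$

This proves (iii) for $j\ge0$. For $j<0$ both sides vanish. ∎

COROLLARY 9. *Every real function on $Z$ is the restriction of a polynomial of degree at most $nd$.*

*Proof.* By Lemma 8(ii), $w_Z(nd-1)=0$. Now apply Lemma 8(i) with $r=nd$. ∎

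**2.4. Certificates with a Hessian term.** The next lemma is the main step. It disposes of all critical points outside $Z$.

LEMMA 10. *Let $k\ge\kappa(n,d)$, and let $L$ be a linear functional on $A(V\setminus Z)$. Assume that $L(q^2)\ge0$ for all $q\in A_k$ vanishing on $Z$, and that $L(u^THu)\ge0$ for all $u\in(A_{k-d})^n$ vanishing on $Z$. Then $L=0$.*

*Proof.* Write

$$L(f)=\sum_{v\in T}c_vf(v),$$

where $T\subseteq V\setminus Z$ is a union of orbits, $c_v\ne0$ and $c_{\bar v}=\overline{c_v}$. Let $t$ be the number of orbits in $T$. We must show that $t=0$. Put $S:=T\cup Z$ and $j:=2nd-1-k$.

Let $\iota_0$ and $\iota_1$ be the negative indices of the quadratic forms

$$Q_0(q):=L(q^2)\ \text{ on }A(T),\qquad Q_1(u):=L(u^THu)\ \text{ on }A(T)^n.$$

Both forms are orthogonal sums over the orbits in $T$. A conjugate pair contributes one negative square to $Q_0$, and so does a real point with $c_v<0$. At a real point with $c_v>0$, the matrix $H(v)$ has a negative eigenvalue because $v\notin Z$. Such a point contributes at least one negative square to $Q_1$. Therefore

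$$t\le\iota_0+\iota_1. \tag{10}$$

For an integer $r$, set $E_r:=\pi_S(A_r)\cap A(T)$. By Lemma 8(i), $E_r$ has codimension at most $w_S(2nd-1-r)$ in $A(T)$. Every element of $E_r$ agrees on $T$ with an element of $A_r$ that vanishes on $Z$. Hence the assumptions imply that $Q_0$ is nonnegative on $E_k$ and $Q_1$ is nonnegative on $(E_{k-d})^n$. Consequently,

$$\iota_0\le w_S(j),\qquad\iota_1\le n\,w_S(j+d). \tag{11}$$

We have $j+d\le nd-1$ by (8). Combining (10) and (11) with Lemma 8(iii) and then Lemma 8(ii), we obtain

$$t\le\frac{b_j+n\,b_{j+d}}{b_{nd-1}}\,w_S(nd-1)\le\frac{b_j+n\,b_{j+d}}{b_{nd-1}}\,t.$$

The fraction is smaller than $1$ by (7), so $t=0$. ∎

THEOREM 11. *Let $F$ be admissible of degree $2d+2$, and let $k\ge\kappa(n,d)$. A polynomial $f\in\mathbb{R}[x]_{2k}$ is nonnegative at all local minimizers of $F$ if and only if*

$$f=\sum_jq_j^2+\sum_ju_j^THu_j+\sum_{i=1}^n\phi_ih_i \tag{12}$$

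*for some $q_j\in\mathbb{R}[x]_k$, $u_j\in(\mathbb{R}[x]_{k-d})^n$ and $\phi_i\in\mathbb{R}[x]_{2k-2d-1}$.*

*Proof.* The right side of (12) is nonnegative on $Z$.

For the converse, let $C\subseteq A(V\setminus Z)$ be the convex cone generated by the elements $q^2$ and $u^THu$ occurring in Lemma 10. A convex cone in a finite dimensional space is either the whole space or contained in a closed halfspace through the origin. Lemma 10 excludes the second possibility. Hence $C=A(V\setminus Z)$.

Let $f\ge0$ on $Z$. By Corollary 9, there is a polynomial $q_0$ of degree at most $nd\le k$ with $q_0^2=f$ on $Z$. The class of $f-q_0^2$ lies in $A(V\setminus Z)=C$. Thus $f$ is congruent modulo $I$ to a polynomial $\sum_jq_j^2+\sum_ju_j^THu_j$ with the required degrees. The difference has degree at most $2k$, and Theorem 3(ii) supplies the $\phi_i$. ∎

COROLLARY 12. *Under the assumptions of Theorem 11, let $L$ be a linear functional on $\mathbb{R}[x]_{2k}$ with $L(1)=1$ which is nonnegative on all polynomials of the form (12). Then $L$ is given by a probability measure on $Z$. For $nd\le r\le k$, the rank of $M_r(y)$ equals the number of atoms of this measure.*

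*Proof.* For $v\in Z$, choose $q_v\in\mathbb{R}[x]_{nd}$ equal to $1$ at $v$ and to $0$ on $Z\setminus\{v\}$. Given $f\in\mathbb{R}[x]_{2k}$, Theorem 11 applies to both polynomials $\pm(f-\sum_vf(v)q_v^2)$. Hence

$$L(f)=\sum_{v\in Z}L(q_v^2)f(v).$$

The weights $L(q_v^2)$ are nonnegative and add up to $1$. Moreover, $M_r(y)=\sum_vL(q_v^2)\zeta_v\zeta_v^T$, where $\zeta_v:=(v^\alpha)_{|\alpha|\le r}$. For $r\ge nd$ the vectors $\zeta_v$ are linearly independent by Corollary 9. ∎

## 3. APPLICATION TO UNCONSTRAINED MINIMIZATION

**3.1. Our method.** It remains to show that the perturbation (4) produces admissible polynomials.

LEMMA 13. *Let $\tau$ be as in (4), and let $\ell$ be a prime not dividing $2d$. There is a polynomial $\Delta(f)$ in the coefficients of $f\in\mathbb{R}[x]_{2d+2}$ such that $\Delta$ has integer coefficients, $\ell\nmid\Delta(0)$, and $\tau+f$ is admissible whenever $\Delta(f)\ne0$.*

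*Proof.* Let $K$ be an algebraically closed field, and let $f\in K[x]$ have degree at most $2d+2$. Put

$$h_i:=x_i^{2d+1}+x_i+\partial_if,\qquad J:=\det(\partial_jh_i).$$

Using a new variable $x_0$, homogenize $h_i$ to a form $\hat h_i$ of degree $2d+1$ and $J$ to a form $\hat J$ of degree $2nd$. Call $f$ *bad* if one of the following holds.

(a) The equations $\hat h_1=\dots=\hat h_n=x_0\hat J=0$ have a solution in $\mathbb{P}^n(K)$.

(b) For some $0\le j<2nd$ there are subspaces $X$ and $X'$ of the spaces of forms in $x_1,\dots,x_n$ of degrees $j$ and $j+1$, which contain all multiples of the $\hat h_i(0,x)$ of these degrees and satisfy

$$x_iX\subseteq X'\quad(i=1,\dots,n),\qquad\frac{\operatorname{codim}X'}{a_{j+1}}>\frac{\operatorname{codim}X}{a_j}.$$

If $f$ is real and not bad over $\mathbb{C}$, then $\tau+f$ is admissible. Indeed, the failure of (a) gives (A1) and (A2). A subspace $U$ violating (A3) would give (b), with $X$ and $X'$ the complexified preimages of $U$ and $\sum_ix_iU$.

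Condition (a) is given by equations with integer coefficients in $f$ and a point of projective space. For each of the finitely many choices of $j$, $\dim X$ and $\dim X'$, condition (b) is given by such equations in $f$ and a point of a product of two Grassmannians. Projective schemes over $\mathbb{Z}$ are proper [11, Theorem II.4.9], so the projections to the space of coefficients are closed. Thus there is a family of integer polynomials whose common zeros, over every algebraically closed field, are exactly the bad $f$.

Now let $K$ have characteristic $\ell$ and let $f=0$. The polynomial $t^{2d+1}+t$ has simple roots, since its derivative equals $1$ or $-2d$ at each root. Also $\hat h_i(0,x)=x_i^{2d+1}$. Hence (a) fails, and (b) fails by Lemma 6. Some member $\Delta$ of the family therefore satisfies $\ell\nmid\Delta(0)$. ∎

*Proof of Theorem 1.* We have $p_\lambda=\lambda(\tau+p/\lambda)$, and admissibility is preserved under multiplication by $\lambda$. The univariate polynomial $s\mapsto\Delta(sp)$ is nonzero at $s=0$. Hence $p_\lambda$ is admissible for all but finitely many $\lambda>0$. If $p$ has integer coefficients and $\ell$ divides $s$, then $\Delta(sp)\equiv\Delta(0)\not\equiv0\pmod\ell$, so $p_{1/s}$ is admissible.

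Let $F:=p_\lambda$ be admissible, so that $Z=Z_\lambda$. Every probability measure on $Z_\lambda$ is feasible for (3), (5). Conversely, every feasible functional satisfies the assumptions of Corollary 12. This gives (i), and also (ii) because $k\ge nd+1$. Statement (iii) is Theorem 11 for $f=p-\nu^*_\lambda$. ∎

By (ii), the extraction procedures of [12] and [16, Section 2.5] apply to every optimal solution. They return points $v$ with $p(v)=\nu^*_\lambda$.

The second paragraph of the proof uses only admissibility. By Lemma 6, it also applies to $p+\lambda\sum_ix_i^{2m+2}$ when the gradient ideal is radical. This condition can fail for every $\lambda$, for instance when $p$ is a form of degree at least $4$, and this is the reason for using (4).

For generic polynomials no perturbation is needed.

COROLLARY 14. *Let $p$ have degree $2m\ge4$ and be bounded below. Assume that $p$ is admissible, as is the case outside a proper algebraic subset of $\mathbb{R}[x]_{2m}$. Then $p-p^*$ has a representation (12) with $F=p$ and $k=\kappa(n,m-1)$.*

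*Proof.* Take $d=m-1$. By Lemma 13, $p$ is admissible when $\Delta(p-\tau)\ne0$. As $p$ is bounded below, $\tilde p\ge0$. A nonzero real zero of $\tilde p$ would be a zero of $\nabla\tilde p$, contrary to (A1). Hence $\tilde p$ is positive definite and $p$ attains its infimum, at a point of $Z$. Apply Theorem 11 to $p-p^*$. ∎

We add a comment on the size of the programs. In the form (3), (5), the matrices have sizes $\binom{n+k}{n}$ and $n\binom{n+k-d}{n}$. For fixed $d$ and $k=\kappa(n,d)$, both are smaller than $\binom{n+2nd}{n}$ by a factor exponential in $n$. If the equations are eliminated as in [16], then $(2d+1)^n$ variables remain at either order, and (5) gives an extra block of size $nb_{k-d}$. In that compact form the lower order does not give a smaller program.

The lower order does reduce the bound on the powers of $1/\lambda$ in the compact form. In Case (I), each substitution $x_i^{2m+1}\mapsto-x_i-\lambda^{-1}\partial_ip$ lowers the degree by at least $2$ and introduces at most one factor $1/\lambda$. As in [16, Section 3.1], the entries of the moment matrix thus have degree at most $k-m$ in $1/\lambda$. The same holds for the Hessian block divided by $\lambda$, since $\deg\nabla^2p\le2m-2$.

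**3.2. Examples.** We assume $n\ge3$ in this section. The first example shows that the description of the feasible set in Theorem 1(i) can fail at order $nd-1$ for one polynomial and all small $\lambda$.

EXAMPLE 1. Let $T_m$ be the Chebyshev polynomial of degree $m$. Take $p=-\sum_iT_m(x_i)^2$ in Case (I) and $p=\sum_iT_m(x_i)^2$ in Case (II). For small $\lambda$, each univariate summand of $p_\lambda$ has $2d+1$ simple real critical points. Indeed, the $2m-1$ critical points of $T_m^2$ persist, and in Case (I) two more appear because the summand tends to $+\infty$. Of these points, $d+1$ are local minimizers. Thus $Z_\lambda$ is a grid defined by $n$ univariate equations of degree $d+1$.

Fix $v_0\in Z_\lambda$. By Theorem 3(iii), on $\mathbb{R}[x]_{nd-1}$ the evaluation at $v_0$ is a linear combination of the evaluations at the other grid points. The Hessian is positive definite on the grid. Hence, for small $\epsilon>0$, a positive multiple of

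$$L(f):=\sum_{v\in Z_\lambda\setminus\{v_0\}}f(v)-\epsilon f(v_0)$$

is feasible for (3), (5) with $k=nd-1$. It is negative on the Lagrange polynomial of $v_0$, which has degree $nd\le2k$. So it is not given by a probability measure on $Z_\lambda$.

EXAMPLE 2. (*Proof of Theorem 2.*) Choose monic univariate polynomials $\gamma$ and $\psi$ of degree $d+1$ such that $1$ is a simple root of $\gamma$ and a double root of $\psi$, and all their other roots are simple and lie in $(-1,1)$. If $d=m$, we also require that the roots of each polynomial, counted with multiplicity, add up to zero. This is possible because $d\ge4$.

For small $\delta,\epsilon>0$, write $z=(x_2,\dots,x_n)$ and set

$$\eta(z):=\epsilon^2+\delta\sum_{i\ge2}(1-x_i),\qquad g_1:=\psi(x_1)-\eta(z),\qquad g_i:=\gamma(x_i)\quad(i\ge2),$$

$$G:=\sum_{i=1}^ng_i^2,\qquad p:=\Lambda G-\lambda\tau.$$

If $d=m-1$, take $\Lambda:=\lambda$. Then $p$ has degree $2m$ and $\tilde p$ is positive definite. If $d=m$, take $\Lambda:=\lambda/(2d+2)$. Then $p$ has no terms of degree $2m+2$ or $2m+1$, and its coefficient of $x_2^{2m}$ is $-\Lambda$ times the sum of the squared roots of $\gamma$. In both cases $\deg p=2m$ and $p_\lambda=\Lambda G$.

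*The critical points.* These are the solutions of

$$g_1\,\psi'(x_1)=0,\qquad\gamma(x_i)\gamma'(x_i)+\delta g_1=0\quad(i\ge2). \tag{13}$$

The polynomial $\gamma\gamma'$ has $2d+1$ simple roots, which form a set $Y\subseteq(-1,1]$. The polynomial $\psi'$ has $d$ simple roots, all in $(-1,1]$. For small $\delta,\epsilon\ge0$ we find two families of real solutions of (13).

(a) Take $z\in Y^{n-1}$ and solve $\psi(x_1)=\eta(z)$. As $\eta(z)\ge0$ is small and $\psi''(1)>0$, there are $d+1$ real roots. They are simple unless $\eta(z)=0$.

(b) Take a root $x_1$ of $\psi'$. By the implicit function theorem, the last $n-1$ equations have a unique solution $z$ near each point of $Y^{n-1}$, and it depends smoothly on $(\delta,\epsilon^2)$.

Together the families list $(2d+1)^n=N$ points. At a point common to both, $x_1$ is a multiple root of $\psi-\eta(z)$, so $\eta(z)=0$ and $x_1=1$. Hence, for $\delta>0$, coincidences in the list occur only when $\epsilon=0$, and only at $\mathbf 1:=(1,\dots,1)$. For $\delta,\epsilon>0$, Theorem 3(i) shows that we have found all complex critical points and that they are simple. By Lemma 6, $p_\lambda$ is admissible.

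Three points of the list equal $\mathbf 1$ when $\epsilon=0$. With $a:=\sqrt{2/\psi''(1)}$, they are

$$v_\pm=(1\pm a\epsilon+O(\epsilon^2),1,\dots,1)\ \text{ in (a)},\qquad v_0=\mathbf 1+O(\epsilon^2)\ \text{ in (b)}.$$

Let $W$ be the set of the remaining points. For $\delta=\epsilon=0$ they lie in $(-1,1]^n\setminus\{\mathbf 1\}$, where $\tau<\tau(\mathbf 1)$. Fix $\delta>0$ so small that this strict inequality persists, and let $\epsilon\downarrow0$.

The limit of each point of $W$ is approached by exactly one critical point, and that point is simple. By conservation of multiplicity, the limit is a simple solution of (13) for $\epsilon=0$. Hence $J:=\det\nabla^2G$ stays bounded away from zero on $W$.

*The values of $p$.* Put $f:=p-p(v_+)$ and $\sigma:=\lambda a\,\partial_1\tau(\mathbf 1)>0$. As $G(v_\pm)=0$ and $G(v_0)=O(\epsilon^4)$, we have

$$f(v_+)=0,\qquad f(v_0)=\sigma\epsilon+O(\epsilon^2),\qquad f(v_-)=2\sigma\epsilon+O(\epsilon^2). \tag{14}$$

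On $W$ the function $f$ is bounded, and it is positive for small $\epsilon$ because $p\ge-\lambda\tau$. Since $v_+$ is a global minimizer of $G$, it follows that $\mu^*_\lambda=\nu^*_\lambda=p(v_+)$.

At a common zero of the $g_i$ we have $J=2^nD^2$, where $D=\psi'(x_1)\prod_{i\ge2}\gamma'(x_i)$ is the Jacobian determinant of the $g_i$. Moreover,

$$D(v_\pm)=\pm c\,\epsilon\,(1+O(\epsilon))\quad\text{for a constant }c\ne0. \tag{15}$$

*The relaxation without (5).* Apply Theorem 3(iii) to $\nabla G$. For $\deg q\le2nd-1$ it gives

$$q(v_0)=\sum_{v\ne v_0}\rho_vq(v),\qquad\rho_v:=-J(v_0)/J(v).$$

The case $q=1$ shows that $-1/J(v_0)=1/J(v_+)+1/J(v_-)+O(1)$. By (15), we get $\rho_{v_\pm}=\frac12+O(\epsilon)$ and $\rho_v=O(\epsilon^2)$ for $v\in W$. Define

$$L(q):=-q(v_0)+\tfrac13q(v_-)+2q(v_+)+\epsilon^2\sum_{v\in W}q(v).$$

For small $\epsilon$,

$$3\rho_{v_-}^2+\tfrac12\rho_{v_+}^2+\epsilon^{-2}\sum_{v\in W}\rho_v^2=\tfrac78+O(\epsilon)<1.$$

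The Cauchy–Schwarz inequality therefore yields $L(q^2)\ge0$ for $\deg q\le2nd-1$. The functional $L$ vanishes on the gradient ideal and $L(1)>0$, so $L/L(1)$ is feasible for (3) at order $2nd-1$. By (14),

$$L(f)=-\sigma\epsilon/3+O(\epsilon^2)<0.$$

Hence $\mu^*_{2nd-1,\lambda}<\mu^*_\lambda$.

If $p$ is kept fixed and $\lambda$ is changed slightly, the $N$ critical points remain real and simple and move continuously. The strict inequalities used above persist, and so does the conclusion.

*The relaxation with (5).* Let $W'\subseteq W$ consist of the common zeros of the $g_i$ other than $v_\pm$. Apply Theorem 3(iii) to $g_1,\dots,g_n$. Since $D$ is bounded away from zero on $W'$, (15) gives

$$q(v_-)^2\le C\Big(q(v_+)^2+\epsilon^2\sum_{v\in W'}q(v)^2\Big)\qquad(\deg q\le nd-1), \tag{16}$$

with $C$ independent of $\epsilon$. For $\omega>1$, define

$$L'(q):=-q(v_-)+\omega\,q(v_+)+\epsilon^{3/2}\sum_{v\in W'}q(v).$$

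As $\epsilon\downarrow0$, the matrix $\nabla^2G$ stays bounded at $v_-$ and uniformly positive definite on $W'$. For each $\epsilon>0$ it is positive definite at $v_+$. Choose first $\epsilon$ small and then $\omega$ large. Then (16), applied to $q$ and to the entries of $u$, shows that $L'(q^2)\ge0$ and $L'(u^T\nabla^2G\,u)\ge0$ whenever $q$ and $u$ have degree at most $nd-1$.

Thus $L'/L'(1)$ is feasible for (3), (5) at order $nd-1$. By (14),

$$L'(f)=-2\sigma\epsilon+O(\epsilon^{3/2})<0,$$

and this value does not depend on $\omega$. Hence $\nu^*_{nd-1,\lambda}<\nu^*_\lambda$.

For the perturbation $\tau=\sum_ix_i^{2m+2}$ with $d=m\ge4$, the same proof applies with $\Lambda:=\lambda$. ∎

## 4. CONCLUSIONS

For $n\ge3$ and $m\ge4$, the order $2nm$ of Jibetean and Laurent is the best possible for their relaxation. With the perturbation (4) and the second order condition, the order $nm+O(m\sqrt{n\log n})$ suffices for every $p$ and all but finitely many $\lambda$. When $m\ge2$ and $p$ is bounded below, the leading term can be replaced by $n(m-1)$. At these orders the computed value is an upper bound for $p^*$, the rank condition holds, and an exact certificate exists. The gain concerns the order of the relaxation and the degree of the certificates; we make no claim about running times in practice.

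Three questions remain open. First, for admissible polynomials our bounds leave a gap of size $O(d\sqrt{n\log n})$ above $nd$. Second, Lemma 8(ii) uses the positivity of the Hessian determinant on $Z$, and we do not know whether the equality $\nu^*_{k,\lambda}=\nu^*_\lambda$ holds at a comparable order when $p_\lambda$ has degenerate critical points. Third, the polynomial in Example 2 depends on $\lambda$. For fixed $p$ and generic $\lambda$, the optimal value might always become exact before order $nd$, although by Example 1 the feasible set need not.
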